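# How Far Does Early Stopping Extend? Gambler's Fallacy and Censored Data in Long Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

He (2018) shows that gambler's-fallacy agents who learn from their predecessors' censored histories become pessimistic and stop too early in two-period problems. I determine how far this conclusion extends in that paper's many-period model. The stage game is search without recall over i.i.d. Gaussian draws. The fallacy has strength $\alpha$ and decay factor $\delta$, where $0<\alpha\le\delta$ and $\alpha+\delta<1$. Pessimism survives at every horizon, but early stopping does not. With free search and fixed $\delta$, as $\alpha\to0$ the long-run cutoff after an average history is too low when fewer than about $2(1+\delta)/\alpha$ periods remain, and too high when more remain. For each fixed admissible bias, the long-run payoff from free search is bounded in the horizon $L$, while a rational agent earns about $\sqrt{2\ln L}$. I find the leading term of this ceiling for small $\alpha$. With search cost $\kappa$ and horizon at least $\kappa^{-2}$, the long-run payoff tends to $-\infty$ at an explicit polynomial rate as $\kappa\to0$. These results cover all steady states and all limit points of learning.

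# 1 Introduction

Pessimists are expected to settle quickly. A manager who underrates the applicant pool should hire a candidate whom a well-informed manager would turn down. He (2018) explains how the gambler's fallacy creates such managers. Later candidates are observed only after poor early ones, so a believer in reversals expects them to be good. When they turn out to be ordinary, she lowers her estimate of the pool. In two-period problems, every steady state has a cutoff below the optimal one (Proposition 8 of that paper). Appendix C of that paper extends the inference result to $L$ periods, for a fixed stopping rule. It leaves open how agents behave in the long run.

This paper shows that early stopping extends to horizons of order $1/\alpha$ and no further. Beyond that point, agents who underestimate the mean of every future draw are too choosy, and the resulting loss is unbounded.

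Two forces compete. Suppose $n$ draws remain, and let $v_n\approx\sqrt{2\ln n}$ be the rational cutoff. An agent on the margin of stopping has just seen a draw about $v_n$ above average, so she expects a reversal. The reversal affects only the next few draws, and she would accept each of them with probability about $1/n$. It lowers her continuation value by about $\alpha v_n/((1-\delta)n)$. This is the force behind the two-period result.

She also expects future luck to move her later forecasts up and down. Distant draws therefore look more dispersed than they are, which raises her continuation value by about $\alpha^2v_n/(2(1-\delta^2))$. This second force is absent with two periods. It is of second order in the bias, but it does not fade with the horizon.

Section 4 proves that the two forces balance at
$$n^*=\frac{2(1+\delta)}{\alpha}$$
as $\alpha\to0$, uniformly in the length of the game. Censoring is what delays the switch. If agents observed uncensored data, their first cutoff would already be too high in a three-period game.

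Section 5 turns to welfare. A small proportional error in a Gaussian cutoff changes the probability of stopping by a power of $n$. The rational stopping rate is about $1/n$, and the biased rate is about $n^{-1-\varepsilon}$, where $\varepsilon=\alpha^2/(1-(\delta-\alpha)^2)$. The biased rates are summable. So with free search, agents stop within a bounded distance of the deadline with high probability, and their expected payoff has a ceiling. For small $\alpha$, the ceiling is asymptotic to $(2/\alpha)\sqrt{(1-\delta^2)\ln(1/\alpha)}$. If each additional draw costs $\kappa$ and $L\ge\kappa^{-2}$, their payoff is $-\kappa^{-\varepsilon+o(1)}$. Cheap search then leaves them arbitrarily worse off than taking the first draw.

## 1.1 Related Theoretical Work

The closest work is He (2018). I take from it the learning model, the formula for inference from censored histories, and the comparison of marginal with average histories. Its Corollary A.2 proves pessimism under fixed, history-independent cutoffs when $\delta>\alpha$. Here cutoffs depend on history and are determined jointly with beliefs. Later versions (He, 2019, 2022) broaden the analysis, but their early-stopping results still concern two periods. I know of no earlier result on the direction or cost of the long-run distortion in long searches.

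The specification of the fallacy is due to Rabin and Vayanos (2010). They, Rabin (2002) and He (2018) study *fictitious variation*, in which agents infer excess variance from data. The dispersion in this paper is related, but it is present even when the conditional variance is known. Steady states are Berk–Nash equilibria (Esponda and Pouzo, 2016). Frick, Iijima and Ishii (2020) show that small misspecifications can have large effects in a different model of social learning.

Kleinberg, Kleinberg and Oren (2021) bound the losses of loss-averse searchers, and Dütting and Kesselheim (2019) study stopping under inaccurate priors. Neither has beliefs that are fitted to endogenous data. Lehrer and Li (2026) study censored observations with a correctly specified searcher. Kennedy and Kertz (1991) and Kühne and Rüschendorf (2003) give long-horizon asymptotics for rational stopping. I use a comparison theorem of Rinott and Samuel-Cahn (1987) to bound perceived values from below.

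## 1.2 Roadmap

Section 2 sets up the model. Section 3 bounds beliefs and cutoffs uniformly in the horizon. Sections 4 and 5 contain the main results. Section 6 lets agents estimate variances and discusses scope. Proofs not given in the text are in Appendix A.

# 2 Model

## 2.1 Search as the Stage Game

There are $L\ge2$ periods. The draws $X_1,\dots,X_L$ are objectively i.i.d. Gaussian, normalized to $\mathcal N(0,1)$. An agent observes them in order and chooses a stopping time $\tau\le L$. She receives $X_\tau-\kappa(\tau-1)$, where $\kappa\in[0,1]$ is the search cost. The symbols $\mathbb P$ and $\mathbb E$ refer to the objective law.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\psi(t)=\mathbb E(Z-t)^+=\phi(t)-t\bar\Phi(t)$, where $Z\sim\mathcal N(0,1)$. The rational value of $n$ free draws satisfies
$$v_1=0,\qquad v_{n+1}=v_n+\psi(v_n)=v_n\Phi(v_n)+\phi(v_n).$$
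When $\kappa=0$, a rational agent stops in period $i<L$ if and only if $X_i\ge v_{L-i}$. Let $p_n=\bar\Phi(v_n)$.

## 2.2 Subjective Models of Draws

An agent with fundamentals $(\mu_1,\dots,\mu_L)$ believes that
$$X_{i+1}\mid X_1,\dots,X_i\ \sim\ \mathcal N\Big(\mu_{i+1}-\alpha\sum_{j\le i}\delta^{i-j}(X_j-\mu_j),\,1\Big).$$
She is certain of $\alpha$ and $\delta$ and learns the fundamentals. I maintain the following assumption.

**Assumption 1.** $0<\alpha\le\delta$ and $\alpha+\delta<1$.

The first inequality is the range in which He (2018) obtains pessimism, together with its boundary. The second says that the reversal coefficients sum to less than one. It is the analog of $|\gamma|<1$ in that paper's two-period model. Define
$$\rho=\delta-\alpha,\qquad \nu=\frac1{1-\rho^2},\qquad \varepsilon=\alpha^2\nu,\qquad\sigma=\sqrt{1+\varepsilon}.$$
Since $1-\rho^2\ge1-\rho>2\alpha$, we have $\alpha\nu<1/2$ and $\varepsilon<1/4$.

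It helps to change parameters. Let $S_0=0$ and $S_i=\delta S_{i-1}+X_i$. For $0\le i<L$, put $b_i=\mu_{i+1}/\alpha+\sum_{j\le i}\delta^{i-j}\mu_j$. The map $\mu\mapsto b$ is a linear bijection, and I call $b$ the **belief**. With $y_i=S_i-b_i$ and $d_i=\delta b_{i-1}-b_i$, the subjective model reads
$$X_{i+1}=Z_{i+1}-\alpha y_i,\qquad y_{i+1}=\rho y_i+Z_{i+1}+d_{i+1},\tag{1}$$
where the $Z_i$ are i.i.d. $\mathcal N(0,1)$. Write $\mathbb E_b$ for expectation under this model. Given $S_i=s$, iterating (1) yields, for $k>i$,
$$X_k=\bar x_k+Z_k-\alpha\sum_{j=i+1}^{k-1}\rho^{k-1-j}Z_j,\qquad 
\bar x_k=-\alpha\rho^{k-1-i}(s-b_i)-\alpha\sum_{j=i+1}^{k-1}\rho^{k-1-j}d_j.\tag{2}$$
The perceived variance of $X_k$ is $1+\varepsilon(1-\rho^{2(k-1-i)})$. It approaches $\sigma^2$ for distant draws.

For $1\le i<L$, the perceived value of continuing is
$$V_i(s)=\sup_{i<\tau\le L}\mathbb E_b[X_\tau-\kappa(\tau-i)\mid S_i=s].$$
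The agent's rule $\tau_b$ stops at the first $i<L$ with $X_i\ge V_i(S_i)$, and otherwise at $L$. Her true expected payoff is $W(b)=\mathbb E[X_{\tau_b}-\kappa(\tau_b-1)]$.

## 2.3 Learning Across Generations

Each generation sees the distribution of the previous generation's histories $(X_1,\dots,X_\tau)$. It adopts the belief that minimizes the Kullback–Leibler divergence from those data. By the chain rule, this divergence is
$$\frac{\alpha^2}{2}\sum_{i=0}^{L-1}\mathbb E\big[\mathbf 1\{\tau>i\}(S_i-b_i)^2\big].$$
The minimizer is $b_i=\mathbb E[S_i\mid\tau>i]$, which restates Proposition A.2 of He (2018). In particular $b_0=0$, and I fix this coordinate from now on. Beliefs evolve by the map
$$\Upsilon:\mathbb R^{L-1}\to\mathbb R^{L-1},\qquad \Upsilon(b)_i=\mathbb E[S_i\mid\tau_b>i].$$

**Definition 1.** A **steady state** is a fixed point of $\Upsilon$. A **long-run belief** is a limit point of an orbit of $\Upsilon$, started from any initial belief.

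Every steady state is a long-run belief. My results apply to all long-run beliefs, so they require neither convergence nor uniqueness.

Throughout, $C$ denotes a positive constant that depends only on $\delta$ and may change between occurrences.

# 3 Cutoffs and Inference at Arbitrary Horizons

## 3.1 Rational and Subjective Cutoffs

The first lemma collects standard facts about the rational problem.

**Lemma 1.** *As $n\to\infty$, we have $p_n\sim1/n$, $v_n^2\sim2\ln n$, $\phi(v_n)\sim v_n/n$ and $\psi(v_n)\sim1/(nv_n)$. For $1\le m\le n$,*
$$v_n\le\sqrt{2\ln n},\qquad v_n-v_m\le C\,\frac{n-m}{m},\qquad\prod_{j=m}^{n-1}\Phi(v_j)\le C\,\frac mn.$$

**Lemma 2.** *For any belief $b$, the agent stops in period $i<L$ if and only if $X_i\ge c_i(S_{i-1})$. The cutoff $c_i(s)$ is finite, nonincreasing in $s$, and continuous in $(s,b)$. For all $s,t\in\mathbb R$,*
$$c_i(s)-t=\lambda\,\big(V_i(\delta s+t)-t\big)\quad\text{for some }\lambda\in[\tfrac1{1+\alpha},1].\tag{3}$$

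*Proof.* Regard stopping rules as functions of $Z_{i+1},\dots,Z_L$. By (2), the pair $(s,b)$ enters the rewards only through deterministic linear terms, whose slopes in $s$ lie in $[-\alpha,0]$. So $V_i$ is continuous in $(s,b)$, with difference quotients in $s$ lying in $[-\alpha,0]$. The function $x\mapsto x-V_i(\delta s+x)$ therefore has difference quotients in $[1,1+\alpha]$ and is nondecreasing in $s$. Its unique zero is $c_i(s)$, and the claims follow. $\square$

## 3.2 Inference from Long Censored Histories

The probability of reaching a late period could be tiny, so the selection effect might seem to grow with $L$. The next lemma shows that only the largest one-period stopping rate matters. For a belief $b$, let
$$H_i=\max_{1\le j\le i}\big(-\ln\mathbb P[\tau_b>j\mid\tau_b>j-1]\big).$$

**Lemma 3.** *For any belief $b$, any $1\le i<L$ and any $z\in\mathbb R$,*
$$\mathbb E[e^{zS_i}\mid\tau_b>i]\le\exp\Big(\frac{z^2/2+H_i}{1-\delta}\Big).$$
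*Consequently $|\Upsilon(b)_i|\le\sqrt{2H_i}/(1-\delta)$.*

*Proof.* For $k\le i$, let $R_k=X_{i-k+1}+\dots+X_i$. It is independent of $\{\tau_b>i-k\}$, so
$$\mathbb E[e^{zR_k}\mid\tau_b>i]\le e^{kz^2/2}\,\frac{\mathbb P[\tau_b>i-k]}{\mathbb P[\tau_b>i]}\le e^{k(z^2/2+H_i)}.$$
The final bound also holds for $k>i$ if we set $R_k=R_i$. Now $S_i=\sum_{k\ge1}w_kR_k$ with $w_k=(1-\delta)\delta^{k-1}$. These weights satisfy $\sum w_k=1$ and $\sum kw_k=1/(1-\delta)$, so Hölder's inequality gives the first claim. Jensen's inequality with $z=\pm\sqrt{2H_i}$ gives the second. $\square$

**Proposition 1.** *A steady state exists, and every orbit of $\Upsilon$ is bounded. Every long-run belief $b$ has the following properties.*

*(a) $b=\Upsilon(b')$ for some long-run belief $b'$.*

*(b) $0<d_i\le-b_i\le C$ and $H_i\le C$ for $1\le i<L$.*

*(c) $\mathbb P[\,|S_i|>x\mid\tau_b>i]\le Ce^{-x^2/C}$ for $0\le i<L$ and $x\ge0$.*

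*(d) The fundamentals satisfy $\mu_1=0$ and $\mu_k<0$ for all $k\ge2$.*

Part (d) says that pessimism holds at every horizon.

## 3.3 Behavior Far from the Deadline

**Lemma 4.** *Let $b$ be a long-run belief and let $n=L-i$.*

*(a) For integers $4\le m\le n$ and all $s\le m$,*
$$V_i(s)\ge\sigma v_m-\kappa m-Cm^{-1/2}-\max_{i<j<i+m}d_j.$$

*(b) For all $s\ge0$ and $t\in\mathbb R$,*
$$V_i(s)\le t+\sigma\sum_{j=1}^n\psi\Big(\frac{t+\kappa j}{\sigma}\Big).$$

Pessimism enters (a) through the $d_j$. It cannot offset the factor $\sigma$, because the feedback between beliefs and behavior weakens it. High cutoffs censor few histories, and light censoring produces little pessimism.

To state the consequence, let $h_n=\mathbb P[\tau_b=L-n\mid\tau_b\ge L-n]$ be the stopping rate with $n$ draws left.

**Lemma 5.** *Let $\kappa=0$. There is an $n_0$, depending only on $\delta$, such that for every long-run belief and every period $i\ge1$ with $n=L-i\ge n_0$:*

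*(a) $c_i(s)\ge\sigma v_n-Cn^{-1/8}$ for $s\le n/2$;*

*(b) $c_i(s)\le\sigma v_n+C/v_n$ for $s\ge-v_n$;*

*(c) $C^{-1}n^{-1}e^{-\varepsilon v_n^2/2}\le h_n\le Cn^{-1}e^{-\varepsilon v_n^2/2}$.*

# 4 The Critical Horizon

In this section $\kappa=0$.

## 4.1 From Stopping Too Early to Stopping Too Late

I evaluate the period-$i$ cutoff at the history $S_{i-1}=b_{i-1}$. This is the average history among predecessors who reached period $i$. It is also the history after which the agent forecasts $X_i$ correctly. For $i=1$ it is the only history.

**Proposition 2.** *Fix $\delta,\eta\in(0,1)$, and put $n^*=2(1+\delta)/\alpha$. There is an $\bar\alpha>0$ with the following property. For all $\alpha<\bar\alpha$, all $L\ge2$, every long-run belief $b$, and every period $1\le i<L$, writing $n=L-i$,*
$$c_i(b_{i-1})<v_n\quad\text{if }n\le(1-\eta)n^*,\qquad\qquad c_i(b_{i-1})>v_n\quad\text{if }n\ge(1+\eta)n^*.$$
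*Given $M>0$, the same inequalities hold for $c_i(s)$ at all $|s|\le M$, provided $n$ and $1/\alpha$ exceed a constant depending only on $(\delta,\eta,M)$.*

The first inequality extends the early-stopping result of He (2018), for search without recall, to horizons that grow without bound as the bias vanishes. The second shows that the constant $2(1+\delta)$ cannot be improved. By Proposition 1(c), the histories with $|s|\le M$ cover all but an arbitrarily small fraction of active searchers when $M$ is large.

The proof rests on an expansion of the perceived value. Define
$$a_1=1,\qquad a_{n+1}=p_n+\rho\,\Phi(v_n)\,a_n.$$
With $p_0=1$, this gives $a_n=\sum_{j=0}^{n-1}\rho^jp_{n-1-j}\prod_{l=1}^j\Phi(v_{n-l})$. The $j$th term of $na_n$ is at most $C(j+1)\delta^j$. Lemma 1 and dominated convergence then give
$$C^{-1}\le na_n\le C,\qquad na_n-\frac1{1-\rho}\to0\ \text{ as }n\to\infty,\text{ uniformly in }\rho\in[0,\delta].\tag{4}$$

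Let $\ell=\ln(1/\alpha)$ and $Y=2\ell/(1-\delta)$. Write $\tilde O(x)$ for a quantity whose absolute value is at most $C\ell^Cx$ whenever $\alpha$ is below a threshold depending only on $\delta$.

**Lemma 6.** *For every $L$, every long-run belief, every $1\le i<L$ with $n=L-i\le\alpha^{-17}$, and all $|y|\le Y$,*
$$V_i(b_i+y)=v_n+\frac\varepsilon2v_n-\alpha a_ny+\tilde O\Big(\frac{\alpha^2}n+\alpha^3\Big).$$

*Proof of Proposition 2.* We may assume $M\ge\max_j|b_j|$, by Proposition 1(b). Let $|s|\le M$.

If $n>\alpha^{-17}$ and $\alpha$ is small, Lemma 5(a) gives
$$c_i(s)-v_n\ge(\sigma-1)v_n-Cn^{-1/8}\ge\alpha^2/3-C\alpha^{17/8}>0.$$

Now let $n\le\alpha^{-17}$. By (3), $c_i(s)-v_n$ has the sign of $V_i(b_i+y)-v_n$, where
$$y=v_n+d_i+\delta(s-b_{i-1}).$$
We have $|y|\le Y$ for small $\alpha$, because $v_n\le\sqrt{34\ell}$. The difference $y-v_n$ is bounded and $v_n\to\infty$. So Lemma 6 and (4) yield
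$$V_i(b_i+y)-v_n=\frac{\alpha v_n}{(1-\delta)n}\Big[\frac n{n^*}(1+r_1)-(1+r_2)\Big].$$
Here $|r_1|$ and $|r_2|$ are as small as we wish once $n\ge N$ and $\alpha$ is small, for a suitable constant $N$. This proves both inequalities for $n\ge N$.

It remains to treat $n<N$ and $s=b_{i-1}$. For small $\alpha$, such $n$ lie below $(1-\eta)n^*$. If $n=1$, then $V_i(b_i+y)=-\alpha d_i<0=v_1$. If $2\le n<N$, then $y\ge v_2>0$. The term $-\alpha a_ny$ in Lemma 6 then dominates the other corrections, which are $\tilde O(\alpha^2)$. $\square$

## 4.2 Removing the Censoring

Suppose agents observe all $L$ draws of each predecessor. They then infer $b_i=\mathbb E[S_i]=0$, so they learn the true fundamentals.

**Proposition 3.** *Let $b=0$. For all $(\alpha,\delta)$ satisfying Assumption 1, $c_i(0)>v_{L-i}$ whenever $L-i\ge2$.*

*Proof.* The map $(p,a)\mapsto p+\rho(1-p)a$ on $[0,1]^2$ is strictly increasing in $p$ and nondecreasing in $a$. Since $a_2<a_1$ and $p_n$ strictly decreases, $a_n$ strictly decreases.

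I claim that $V_{L-n}(y)\ge v_n-\alpha a_n(y-v_n)$, with strict inequality for $n\ge2$. Equality holds for $n=1$. For the inductive step, let the agent accept the next draw exactly when its innovation $Z$ exceeds $v_n$. By (1),
$$\begin{aligned}V_{L-n-1}(y)&\ge\mathbb E[(Z-\alpha y)\mathbf 1\{Z>v_n\}]+\mathbb E\big[\big(v_n-\alpha a_n(\rho y+Z-v_n)\big)\mathbf 1\{Z\le v_n\}\big]\\&=v_{n+1}-\alpha a_{n+1}y+\alpha a_nv_{n+1}\\&>v_{n+1}-\alpha a_{n+1}(y-v_{n+1}).\end{aligned}$$
This proves the claim. Take $y=v_n$ and apply (3). $\square$

With correct fundamentals, the agent expects to profit from the reversals that follow the draws she will reject. This imagined gain is of first order in $\alpha$. Learning from censored data cancels it, because the agent's forecasts become correct on average among those who keep searching. Censoring thus moves the onset of excessive choosiness from $L=3$ to $L\approx2(1+\delta)/\alpha$.

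# 5 Welfare in Long Searches

## 5.1 A Ceiling on Payoffs

With free search, a rational agent earns $v_L\sim\sqrt{2\ln L}$. By Lemma 1, she reaches the last period with probability at most $C/L$.

**Proposition 4.** *Let $\kappa=0$.*

*(a) For each $(\alpha,\delta)$ satisfying Assumption 1, there is a finite $K$ such that, for all $L$, all long-run beliefs $b$ and all $m\ge1$,*
$$W(b)\le K,\qquad\mathbb P[L-\tau_b\ge m]\le Km^{-\varepsilon/2},\qquad\mathbb P[\tau_b=L]\ge1/K.$$

*(b) Fix $\delta$, and let $\alpha\to0$ and $L\to\infty$ at any relative rates. For any choice of long-run beliefs,*
$$W(b)\sim\min\Big\{\sqrt{2\ln L},\ \ \frac2\alpha\sqrt{(1-\delta^2)\ln(1/\alpha)}\Big\}.$$

By (a), no positive fraction of the rational payoff can be guaranteed across horizons, however small the bias. A non-vanishing share of agents reject every draw before the last. Part (b) gives matching upper and lower bounds. It also shows that for small $\alpha$, the ceiling binds only at horizons far beyond $n^*$.

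## 5.2 Cheap Search

The ceiling reflects forgone opportunities. When search is costly, the agent also pays for the time she waits.

**Proposition 5.** *Fix $(\alpha,\delta)$ satisfying Assumption 1. As $\kappa\downarrow0$, uniformly over $L\ge\kappa^{-2}$ and over long-run beliefs,*
$$\mathbb E[\tau_b]=\kappa^{-1-\varepsilon+o(1)},\qquad W(b)=-\kappa^{-\varepsilon+o(1)}.$$

In the same limit, a rational agent earns at least $v_{\lfloor1/\kappa\rfloor}-1\to\infty$. Accepting the first draw earns zero.

*Proof.* Write $\tau=\tau_b$ and $m=\lfloor1/\kappa\rfloor$, and take $\kappa$ small.

For $i\le L-m$, Lemma 4(a), Proposition 1(b) and (3) give $c_i(s)\ge\sigma v_m-C$ whenever $s\le m/2$. By Proposition 1(c), the stopping rate in these periods is at most
$$\bar h=\bar\Phi(\sigma v_m-C)+Ce^{-m^2/C}=\kappa^{1+\varepsilon+o(1)}.$$
Since $\varepsilon<1$, we have $\lfloor1/(2\bar h)\rfloor\le L-m$. The agent continues past period $\lfloor1/(2\bar h)\rfloor$ with probability at least $1/2$. Hence $\mathbb E\tau\ge\kappa^{-1-\varepsilon+o(1)}$.

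For the reverse bound, put $t=\sigma\sqrt{2\ln(1/\kappa)}$. On $[0,\infty)$ we have $\psi\le\phi$ and $\bar\Phi(x)\le e^{-x^2/2}$. So Lemma 4(b) gives, for $s\ge0$,
$$V_i(s)\le t+\frac{\sigma^2}\kappa\int_{t/\sigma}^\infty\psi(x)\,dx\le t+2.$$
By (3), $c_i(s)\le t+2$ for $s\ge-t$. By Proposition 1(c), every stopping rate is then at least $\frac12\bar\Phi(t+2)=\kappa^{1+\varepsilon+o(1)}$. This proves the claim about $\mathbb E\tau$.

Finally, $X_i$ is independent of the event $\{\tau\ge i\}$ and of $S_{i-1}$, so
$$\mathbb EX_\tau=\sum_{i<L}\mathbb E\big[\mathbf 1\{\tau\ge i\}\,\phi(c_i(S_{i-1}))\big]\ge0.\tag{5}$$
Also $X_\tau\le x+\sum_{i\le\tau}(X_i-x)^+$ for any $x$. Taking $x=2\sqrt{\ln(1/\kappa)}$ gives $\mathbb EX_\tau\le x+\kappa^2\mathbb E\tau$. Therefore
$$-\kappa\,\mathbb E\tau\le W(b)\le x+\kappa-(\kappa-\kappa^2)\mathbb E\tau,\tag{6}$$
and the claim about $W(b)$ follows. $\square$

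# 6 Uncertainty about Variances

The losses come from overestimated dispersion, so one might expect them to disappear once agents estimate variances. Following Section 6 of He (2018), let agents fit a conditional variance $\omega_i^2$ for each draw $X_{i+1}$, jointly with $b$. The fitted variances turn out to be at least one. Define long-run beliefs as limit points of the resulting map on pairs $(b,\omega)$.

**Proposition 6.** *When agents also estimate conditional variances, Proposition 4(a) continues to hold. In the setting of Proposition 5, their payoff is at most $-\kappa^{-\varepsilon+o(1)}$.*

*Remark 1.* The results concern Gaussian search without recall under Assumption 1, and the constant $2(1+\delta)$ is asymptotic in $\alpha$. They rely on conditional variances being known or fitted by likelihood, which are the two cases in He (2018). A model that forced perceived *marginal* variances to equal the truth would remove the dispersion force, and I make no claim about it.

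# Appendix A: Remaining Proofs

## A.1 Proof of Lemma 1

Since $\psi$ is positive and continuous, $v_n\uparrow\infty$. As $x\to\infty$, $\bar\Phi(x)\sim\phi(x)/x$ and $\psi(x)\sim\phi(x)/x^2$. By the mean value theorem, for some $x_n\in(v_n,v_{n+1})$,
$$\frac1{p_{n+1}}-\frac1{p_n}=\frac{\psi(v_n)\phi(x_n)}{\bar\Phi(x_n)^2}.$$
Because $v_n\psi(v_n)\to0$, we have $\phi(x_n)\sim\phi(v_n)$, and the right side tends to $1$. So $np_n\to1$, and the other three equivalences follow.

The first inequality holds because $v_n\le\mathbb E\max_{j\le n}X_j\le\sqrt{2\ln n}$. The second follows from $\psi(v_j)\le C/j$. For the third, convexity of $\psi$ gives
$$\psi(v_{j+1})\ge\psi(v_j)-p_j\psi(v_j)=\Phi(v_j)\psi(v_j).$$
The product is therefore at most $\psi(v_n)/\psi(v_m)\le Cm(1+v_m)/(n(1+v_n))\le Cm/n$. $\square$

## A.2 Proof of Proposition 1

Let $\|b\|_\infty\le B$ and $\theta=\alpha/(1+\alpha)$. The agent can always plan to stop next period, so $V_i(s)\ge-\alpha s-\alpha B-1$. She therefore continues in period $i$ whenever $S_{i-1}\le0$ and $X_i<-\theta B-1$.

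The events $\{S_{i-1}\le0\}$ and $\{\tau_b>i-1\}$ are both decreasing in the draws, by Lemma 2. Decreasing events of independent variables are nonnegatively correlated (Harris's inequality; see Esary, Proschan and Walkup, 1967). Hence
$$\mathbb P[\tau_b>i\mid\tau_b>i-1]\ge\tfrac12\Phi(-\theta B-1)\ge\tfrac12\phi(\theta B+2).$$
It follows that $2H_i\le(\theta B+2)^2+\ln(8\pi)$, so
$$\sqrt{2H_i}\le\theta B+4.\tag{7}$$
Assumption 1 gives $\theta/(1-\delta)\le1/(2-\delta)$. By Lemma 3,
$$\|\Upsilon(b)\|_\infty\le\frac{\|b\|_\infty}{2-\delta}+\frac4{1-\delta}.$$
So every orbit is bounded, and its limit points lie in the cube of radius $4(2-\delta)/(1-\delta)^2$. This cube is invariant under $\Upsilon$.

The map $\Upsilon$ is continuous by dominated convergence, since cutoffs are continuous in $b$, ties have probability zero, and $\mathbb P[\tau_b>i]>0$. Brouwer's theorem gives a steady state.

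For (a), take a subsequence of an orbit converging to $b$. Along a further subsequence, the preceding terms converge to some $b'$, and $b=\Upsilon(b')$. The bounds $|b_i|\le C$ and $H_i\le C$ follow from the cube and (7). Part (c) follows from Lemma 3 and the Chernoff bound.

For the signs, write $b=\Upsilon(b')$. Let $\mathbb E'$ denote objective expectation conditional on $\tau_{b'}>i-1$. Let $c$ be the period-$i$ cutoff under $b'$, evaluated at $S_{i-1}$, and let $y=S_{i-1}-b_{i-1}$. Then $\mathbb E'y=0$. Integrating over $X_i$ in the definition of $b_i$ gives
$$d_i\,\mathbb E'[\Phi(c)]=\mathbb E'[\phi(c)]-\delta\,\mathbb E'[y\,\Phi(c)].\tag{8}$$
Since $c$ is nonincreasing in $y$, the last expectation is nonpositive. So $d_i>0$. Induction on $b_i=\delta b_{i-1}-d_i$ gives $b_i\le-d_i$, which completes (b). Finally, (2) with $i=s=0$ gives $\mu_k=-\alpha\sum_{j=1}^{k-1}\rho^{k-1-j}d_j$, which proves (d). $\square$

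## A.3 Proof of Lemma 4

I use the following theorem of Rinott and Samuel-Cahn (1987). Let $\xi_1,\dots,\xi_N$ be integrable, and suppose that
$$\mathbb P[\xi_k<t_k\mid\xi_1<t_1,\dots,\xi_{k-1}<t_{k-1}]\le\mathbb P[\xi_k<t_k]$$
for all $k$ and all constants $t_1,\dots,t_k$. Then their optimal stopping value is at least that of independent variables with the same marginals. Gaussian vectors with nonpositive correlations satisfy the hypothesis, since they are negatively associated (Joag-Dev and Proschan, 1983).

(a) By (2), for $i<k<l$ the subjective covariance of $X_k$ and $X_l$ given $S_i=s$ is
$$-\alpha\rho^{l-1-k}\Big(1-\alpha\rho\sum_{j=i+1}^{k-1}\rho^{2(k-1-j)}\Big).$$
It is nonpositive because $\rho\ge0$ and $\alpha\rho\nu<1$.

Let $r=\lfloor\sqrt m\rfloor$, and restrict the agent to stopping in periods $i+r+1,\dots,i+m$. Her search cost is at most $\kappa m$. By (2), Proposition 1(b) and $\alpha/(1-\rho)<1$, each of these $m-r$ draws has mean at least
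$$\underline\mu=-\delta^r(m+C)-\max_{i<j<i+m}d_j.$$
Each has standard deviation at least $\underline\sigma=\sigma-\delta^{2r}$.

The quantity $\mathbb E\max(\mu+\omega Z,t)$ is nondecreasing in $\mu$, in $\omega\ge0$ and in $t$. By backward induction, independent draws with these marginals have stopping value at least $\underline\mu+\underline\sigma v_{m-r}$. The comparison theorem gives
$$V_i(s)\ge\underline\mu+\underline\sigma v_{m-r}-\kappa m.$$
By Lemma 1, $v_m-v_{m-r}\le Cm^{-1/2}$. The terms containing powers of $\delta^r$ are also at most $Cm^{-1/2}$. This proves (a).

(b) Every stopping rule satisfies $X_\tau-\kappa(\tau-i)\le t+\sum_{j=1}^n(X_{i+j}-\kappa j-t)^+$. When $s\ge0$, Proposition 1(b) and (2) show that each $X_{i+j}$ has subjective mean at most $0$ and variance at most $\sigma^2$. Take expectations. $\square$

## A.4 Proof of Lemma 5

Take $n_0$ large throughout.

**Step 1: Censoring is light far from the deadline.** Lemma 4(a) with $m=n$ gives $V_i(s)\ge v_n-C$ for $s\le n$. By (3), $c_i(s)\ge v_n-C$ for $s\le n/2$. Proposition 1(c) gives
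$$h_n\le\bar\Phi(v_n-C)+Ce^{-n^2/C}\le Cn^{-1/2}.$$
Together with $H_j\le C$, this shows that $H_j\le C(L-j)^{-1/2}$ for all $1\le j<L$. The bound holds for every long-run belief, including the predecessor $b'$ of Proposition 1(a). Lemma 3 applied to $b'$ yields
$$d_j\le|b_j|\le C(L-j)^{-1/4}.$$

**Step 2: Cutoffs.** Apply Lemma 4(a) with $m=n-\lceil\sqrt n\rceil$. Every $j<i+m$ has $L-j>\sqrt n$, so $d_j\le Cn^{-1/8}$. Also $v_m\ge v_n-Cn^{-1/2}$. Thus $V_i(s)\ge\sigma v_n-Cn^{-1/8}$ for $s\le m$. Since $n/2+\sigma v_n\le m$, (3) gives (a).

Lemma 4(b) with $t=\sigma v_n$ gives $V_i(s)\le\sigma v_n+\sigma n\psi(v_n)\le\sigma v_n+C/v_n$ for $s\ge0$. Then (3) gives (b).

**Step 3: Stopping rates.** Suppose $|x-\sigma v_n|\le C/v_n$. Since $\bar\Phi(x)\sim\phi(x)/x$, the tail $\bar\Phi(x)$ is within a constant factor of $p_ne^{-\varepsilon v_n^2/2}$.

The upper bound in (c) follows from (a), because histories with $S_{i-1}>n/2$ contribute only $Ce^{-n^2/C}\le Cn^{-2}$. The lower bound follows from (b), because histories with $S_{i-1}\ge-v_n$ have conditional probability at least $1/2$. $\square$

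## A.5 Proof of Lemma 6

Call a quantity *negligible* if it is $O(\alpha^k)$ for every $k$. Since $n\le\alpha^{-17}$, negligible terms are absorbed by all the error bounds below. The event $|Z|>\ell$ makes a negligible contribution to the expectation of anything bounded by a polynomial in $|Z|$ and $\ell$.

Since $v_n\le\sqrt{34\ell}$, Lemma 1 gives
$$\phi(x)=\tilde O(1/n)\ \text{ and }\ \phi'(x)=\tilde O(1/n)\qquad\text{whenever }|x-v_n|\le\sqrt\alpha.\tag{9}$$

**Step 1: A first approximation.** By (1), $X_k$ differs from $Z_k$ by $\alpha|y_{k-1}|$, and the stopping value of $Z_{i+1},\dots,Z_L$ is $v_n$. Given $S_i=s$, each of $y_i,\dots,y_{L-1}$ is subjectively Gaussian, with variance at most $C$ and mean at most $|s|+C$ in absolute value. Therefore
$$|V_i(s)-v_n|\le\alpha\,\mathbb E_b\Big[\max_{i\le k<L}|y_k|\ \Big|\ S_i=s\Big]\le C\alpha\big(1+|s|+\sqrt{\ln n}\big).\tag{10}$$
By (3), $c_i(s)=v_n+\tilde O(\alpha)$ for $|s|\le\ell$. This holds for every long-run belief.

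**Step 2: The inferred belief.** Apply Step 1 to the predecessor $b'$ in (8). By Proposition 1(c), histories with $|S_{i-1}|>\ell$ make negligible contributions. So (9) gives
$$\mathbb E'\phi(c)=\phi(v_n)+\tilde O(\alpha/n),\qquad\mathbb E'\Phi(c)=\Phi(v_n)+\tilde O(\alpha/n).$$
Since $\mathbb E'y=0$, we also have $\mathbb E'[y\Phi(c)]=\mathbb E'[y(\Phi(c)-\Phi(v_n))]=\tilde O(\alpha/n)$. Using $d_i\le C$, equation (8) becomes
$$\Phi(v_n)\,d_i=\phi(v_n)+\tilde O(\alpha/n).\tag{11}$$
In particular, $d_i=\tilde O(1/n)$.

**Step 3: An approximate solution of the Bellman equation.** Put $U_n(y)=V_{L-n}(b_{L-n}+y)$. By (1), $U_1(y)=-\alpha y$ and $U_{n+1}=T_nU_n$, where
$$(T_nF)(y)=\mathbb E\max\{Z-\alpha y,\ F(y')\},\qquad y'=\rho y+Z+d_{L-n}.$$
Let $q_1=0$ and $q_{n+1}=\phi(v_n)/2+\rho^2q_n$, so that $q_n=\tilde O(1/n)$. Define
$$F_n(y)=(1+\varepsilon/2)v_n-\alpha a_ny+\alpha^2q_n(y^2-\nu).$$
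Then $F_1=U_1$. I claim that for $|y|\le Y$,
$$(T_nF_n)(y)=F_{n+1}(y)+\tilde O(\alpha^2/n^2+\alpha^3/n).\tag{12}$$

Write $t=v_n$ and $\Delta=F_n(y')-t$. On $|Z|\le\ell$ we have $|y'|\le\delta Y+\ell+C\le Y$, and hence $\Delta=\tilde O(\alpha/n+\alpha^2)$. Decompose
$$\max\{Z-\alpha y,\ t+\Delta\}=t+(Z-t-\alpha y)^++\Delta\mathbf 1\{Z\le t\}+E.$$
The remainder satisfies $|E|\le|\Delta|$. It vanishes unless $|Z-t|\le\alpha|y|+|\Delta|$. On $|Z|\le\ell$, this event has probability $\tilde O(\alpha/n)$ by (9). So $\mathbb E|E|=\tilde O(\alpha^2/n^2+\alpha^3/n)$.

For the other terms,
$$\begin{aligned}
\mathbb E(Z-t-\alpha y)^+&=\psi(t)-\alpha p_ny+\tfrac12\alpha^2\phi(t)y^2+\tilde O(\alpha^3/n),\\
\mathbb E[y'\mathbf 1\{Z\le t\}]&=(\rho y+d_{L-n})\Phi(t)-\phi(t)=\rho\Phi(t)y+\tilde O(\alpha/n),\\
\mathbb E[(y'^2-\nu)\mathbf 1\{Z\le t\}]&=\rho^2(y^2-\nu)+\tilde O(1/n).
\end{aligned}$$
The first line is Taylor's theorem with (9). The second uses (11), and is the cancellation caused by censoring. The third uses $1-\nu=-\rho^2\nu$ and the fact that $p_n$ and $d_{L-n}$ are $\tilde O(1/n)$.

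The second and third lines enter $\mathbb E[\Delta\mathbf 1\{Z\le t\}]$ with coefficients $-\alpha a_n$ and $\alpha^2q_n$. So up to the error in (12), $(T_nF_n)(y)$ equals
$$t+\psi(t)+\frac\varepsilon2\big(t\Phi(t)+\phi(t)\big)-\alpha\big(p_n+\rho\Phi(t)a_n\big)y+\alpha^2\Big(\frac{\phi(t)}2+\rho^2q_n\Big)(y^2-\nu).$$
This is exactly $F_{n+1}(y)$, which proves (12).

**Step 4: Propagation of errors.** Let $e_n=\sup_{|y|\le Y}|U_n(y)-F_n(y)|$, so $e_1=0$. Suppose $|y|\le Y$ and $|Z|\le\ell$. Then the maxima defining $T_nU_n$ and $T_nF_n$ differ by at most $e_n$. Both $U_n(y')$ and $F_n(y')$ equal $v_n+\tilde O(\alpha)$, by (10) and the definition of $F_n$. So the two maxima coincide unless $Z\le v_n+\tilde O(\alpha)$.

Using (9), (12) and $\Phi(v_n)\ge1/2$,
$$e_{n+1}\le\Phi(v_n)\big(1+\tilde O(\alpha/n)\big)e_n+\tilde O(\alpha^2/n^2+\alpha^3/n).$$
The implied constants come from Steps 1–3 and do not depend on $n$. For small $\alpha$, the factors $1+\tilde O(\alpha/j)$ over any range of $j\le\alpha^{-17}$ have product at most $2$. The product bound in Lemma 1 now gives
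$$e_n\le\sum_{m<n}C\,\frac{m+1}{n}\,\tilde O\Big(\frac{\alpha^2}{m^2}+\frac{\alpha^3}m\Big)=\tilde O\Big(\frac{\alpha^2}n+\alpha^3\Big).$$
Finally, $\alpha^2q_n(y^2-\nu)=\tilde O(\alpha^2/n)$ for $|y|\le Y$. $\square$

## A.6 Proof of Proposition 4

Write $\tau=\tau_b$. Fix $\eta\in(0,1)$ and let $\beta=(1-\eta)\varepsilon$. By Lemmas 1 and 5(c), for $n$ above a constant depending only on $(\delta,\eta)$,
$$C^{-1}n^{-1-\varepsilon}\le h_n\le Cn^{-1-\beta}.\tag{13}$$
For such $n$, Lemma 5(a) and Proposition 1(c) bound the term $i=L-n$ in (5) by
$$\phi(\sigma v_n-Cn^{-1/8})+Ce^{-n^2/C}\le C\sqrt{\ln n}\;n^{-1-\beta}.$$
The contribution to $W(b)$ from stopping in the last $m$ periods is at most the expected maximum of zero and $m$ standard normals. That expectation is at most $\sqrt{2\ln(m+1)}$. So for all $m$ above the same constant,
$$W(b)\le\sqrt{2\ln(m+1)}+C\sum_{n\ge m}\sqrt{\ln n}\;n^{-1-\beta}.\tag{14}$$

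**Part (a).** Take $\eta=1/2$. The right side of (14) is finite and independent of $L$. The tail bound follows from $\mathbb P[L-\tau\ge m]\le\sum_{n=m}^{L-1}h_n$ and (13), after enlarging $K$ to cover small $m$.

Next, $\mathbb P[\tau=L]=\prod_{n=1}^{L-1}(1-h_n)$. Each factor is at least $e^{-C}$ by Proposition 1(b), so $-\ln(1-h_n)\le Ch_n$. The sum of the $h_n$ is bounded uniformly in $L$, which proves the last claim.

**Part (b).** Let $u^*=\varepsilon^{-1}\ln(1/\varepsilon)$ and $u=\min\{\ln L,u^*\}$, so $u\to\infty$. Since $\varepsilon\sim\alpha^2/(1-\delta^2)$, the claim is that $W(b)\sim\sqrt{2u}$.

For the upper bound, first note that $W(b)\le v_L\le\sqrt{2\ln L}$. Next put $u_1=u^*/(1-\eta)^2$ and take $m=\lceil e^{u_1}\rceil$ in (14). Eventually $\beta u_1\ge1$, so the sum in (14) is at most
$$C\int_{u_1}^\infty\sqrt w\,e^{-\beta w}\,dw\le C\sqrt{u_1}\,\frac{e^{-\beta u_1}}\beta=C\sqrt{u_1}\,\frac{\varepsilon^{\eta/(1-\eta)}}{1-\eta}=o(\sqrt{u^*}).$$
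Hence $\limsup W(b)/\sqrt{2u}\le1/(1-\eta)$.

For the lower bound, let $m=\lceil e^{(1-\eta)u}\rceil$ and $m'=\lfloor e^{(1-\eta/2)u}\rfloor\le L-1$. By (13),
$$\sum_{n=m}^{m'}h_n\ge C^{-1}\eta\,u\,e^{-(1-\eta/2)\varepsilon u}.$$
If $\varepsilon u\le1$, then $ue^{-(1-\eta/2)\varepsilon u}\ge u/e$. If $1<\varepsilon u\le\ln(1/\varepsilon)$, then it is at least $\varepsilon^{-\eta/2}$. So the sum tends to infinity, and $\mathbb P[L-\tau\ge m]\to1$.

By Proposition 1(c), the probability that $L-\tau\ge m$ and $S_{\tau-1}>(L-\tau)/2$ is at most $\sum_{n\ge m}Ce^{-n^2/C}\to0$. Now combine (5), the inequality $\phi(c)\ge c^+\bar\Phi(c)$, and Lemma 5(a):
$$W(b)\ge\mathbb E\big[c_\tau(S_{\tau-1})^+\,\mathbf 1\{\tau<L\}\big]\ge(v_m-Cm^{-1/8})(1-o(1))\sim\sqrt{2(1-\eta)u}.$$
Letting $\eta\to0$ completes the proof. $\square$

## A.7 Proof of Proposition 6

The contribution of $X_{i+1}$ to the divergence is now
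$$\mathbb E\Big[\mathbf 1\{\tau>i\}\Big(\ln\omega_i+\frac{1+\alpha^2(S_i-b_i)^2}{2\omega_i^2}-\frac12\Big)\Big].$$
It is minimized by $b_i=\mathbb E[S_i\mid\tau>i]$ and $\omega_i^2=1+\alpha^2\operatorname{Var}[S_i\mid\tau>i]\ge1$.

The proofs of Lemmas 2 and 3 and of the bounds in Proposition 1 do not use the subjective variances. Lemma 3 and (7) also bound the fitted variances, and the extended map is continuous by the same dominated convergence argument. So Proposition 1 holds for the extended map.

In the baseline model, $V_i$ is a supremum of affine functions of $s$, by (2). Hence $x\mapsto\max\{x,V_i(\delta s+x)\}$ is convex. Raising the variance of the next draw can only raise the expectation of this function. By backward induction, continuation values under $(b,\omega)$ are at least those under $b$ with unit variances. So Lemma 4(a) still holds.

Lemma 5(a) and the upper bound in Lemma 5(c) follow as before. These, together with Proposition 1, are all that the proof of Proposition 4(a) uses. The lower bound on $\mathbb E\tau$ in Proposition 5 also carries over, since Lemma 4(a) is the only bound on values that it needs. Substituting it into the right side of (6) proves the last claim. $\square$
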